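\documentclass{llncs}
\usepackage{lmodern}
\usepackage{amssymb,mathtools}
\usepackage{natbib}

\newtheorem{Def}{Definition}
\newtheorem{Th}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Cor}[Def]{Corollary}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\mun}{\widehat{\mu}_n}
\DeclareMathOperator{\cut}{Cut}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Smeariness Is Baire Generic on Closed Manifolds up to a Critical Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Generic Smeariness}
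\institute{}
\maketitle

\begin{abstract}
Smeariness, the failure of Fr\'echet sample means to converge in quadratic mean at rate $n^{-1/2}$, is usually regarded as exceptional, and \emph{finite sample smeariness} (FSS) as common. We determine when, in the sense of Baire category, smeariness is the rule. On a closed Riemannian manifold, for $1\le p<\infty$, a generic probability density in $L^p$ has a unique mean, and it is smeary if and only if $p\le 1+1/k$, where $k$ is the least conjugate multiplicity of a cut point of that mean. In particular, on every closed manifold a generic integrable density is smeary. Up to the critical exponent, any given estimator generically misses any given rate along a subsequence. On Kendall's planar shape spaces the Hessian of the Fr\'echet function at the mean generically vanishes for $p\le 2$, and FSS is generic for $p>2$. On the $m$-sphere, $m\ge2$, the critical exponent is $m/(m-1)$, and up to it the generic Hessian has a kernel of dimension exactly two.
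\end{abstract}

\section{Introduction}

Inference for Fr\'echet means on manifolds usually rests on a central limit theorem with rate $n^{-1/2}$. Slower, \emph{smeary}, rates were found on the circle by \cite{HH15} and on spheres by \cite{EH19} and \cite{E22}. Recently, \cite{Pal26b} determined how far the support of a density on a sphere must extend for a local mean to be directionally or fully smeary. These examples are obtained by tuning a parameter to a critical value, which suggests that smeariness is rare. Its bounded counterpart, finite sample smeariness, affects large classes of distributions, cf.\ \cite{HEH20,EHH21,Pal26a}.

\cite{TEH21} take this view and make two conjectures: (a) near a smeary distribution there are finite sample smeary ones, and (b) every compact space carries a smeary distribution. They treat (a) for power smeariness, and a directional version of (b) for manifolds containing a simply connected geodesic submanifold of constant, maximal, positive curvature. Here we ask how far these statements can be strengthened.

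\begin{question}
~
\begin{itemize}
\item[(a)] Does the converse hold, so that near every finite sample smeary distribution there are smeary ones?
\item[(b)] How large is the set of smeary distributions on a closed manifold, and in how many directions are its typical members smeary?
\end{itemize}
\end{question}

We study both questions for probability densities in $L^p$, $1\le p<\infty$, with size measured by Baire category. Theorem~\ref{th:main} shows that on every closed manifold a generic density is smeary exactly when $p$ does not exceed a critical exponent, which is read off the cut locus of its mean. This exponent is always larger than one. Hence conjecture (b) holds for all closed Riemannian manifolds of positive dimension, and in $L^1$ it is the finite sample smeary densities that form a meagre set. Theorem~\ref{th:dir} shows that directional smeariness is generic up to the critical exponent whenever that exponent is finite. Theorem~\ref{th:ex} gives the exact number of smeary directions on planar shape spaces, spheres and tori. Throughout, smeary means that the modulation is unbounded, as in \cite{TEH21}. We claim neither power smeariness nor anything about particular parametric families.

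Two recent results are closest to ours. \cite{HL26} prove that distributions with nonunique means are dense, in the Wasserstein and total variation metrics, on noncontractible complete finite-dimensional Alexandrov spaces. They add an atom and use a topological obstruction to a continuous mean map. Lemma~\ref{lem:nonunique} follows this strategy, but it has to stay within $L^p$, where the conclusion is false above the critical exponent. \cite{HEH26} prove that no estimator is uniformly accurate near a distribution with nonunique means; their unfavourable distribution changes with the sample size. We combine their two-point argument with Baire's theorem to obtain fixed densities that are unfavourable for infinitely many sample sizes, in the spirit of the slow rates of \cite{D83} in density estimation.

\section{Assumptions, Notation and Definitions}

Throughout, $M$ is a smooth, connected, closed Riemannian manifold of dimension $m\ge1$, with distance $d$ and volume element $dx$, and $1\le p<\infty$. The letters $c,C$ denote positive constants that may change from line to line. Tensors at nearby points are compared in a smooth orthonormal frame.

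We use the following standard facts, e.g.\ \cite{S96}. The cut time $\tau(v)$ of a unit tangent vector $v$ is continuous. The cut locus $\cut(y)$ is a null set, and $x\in\cut(y)$ if and only if $y\in\cut(x)$. A cut point that is not conjugate along a minimizing geodesic is reached by a second one. The pairs $(x,y)$ with $x\notin\cut(y)$ form an open set on which $d^2$ is smooth. There, $d(x,\cdot)^2$ has gradient $-2\log_yx$ at $y$, and we denote its Hessian at $y$ by $h_y(x)$. Finally, since the curvature is bounded below, there is $C_0>0$ with
\begin{equation}\label{eq:semi}
d(x,\exp_yw)^2\le d(x,y)^2-2\langle u,w\rangle+C_0|w|^2
\end{equation}
whenever $\exp_yu=x$ and $|u|=d(x,y)$. In particular $h_y(x)\le 2C_0I$.

\begin{Def}
For a unit vector $v\in T_yM$ let $k(v)$ be the dimension of the kernel of the differential of $\exp_y$ at $\tau(v)v$. The \emph{least multiplicity} and the \emph{critical exponent} at $y$ are
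$$k(y):=\min_{v\in T_yM,\,|v|=1}k(v)\in\{0,\ldots,m-1\}\,,\qquad p_*(y):=1+\frac1{k(y)}\in(1,\infty]\,.$$
We write $M^\circ$ for the set of points near which $k(y)$ is constant.
\end{Def}

Both $k(v)$ and $k(y)$ are upper semicontinuous. So in any nonempty open subset of $M$ the points where $k(y)$ is smallest form an open set, and $M^\circ$ is open and dense.

For $g\in L^1$ the \emph{Fr\'echet function} is
$$F^g(y):=\int d(x,y)^2g(x)\,dx\,.$$
By dominated convergence it is differentiable, with $\nabla F^g(y)=-2\int\log_y(x)\,g(x)\,dx$. If $g\geq0$ and $g\ne0$, its minimizers are the \emph{means} of $g$, and a unique mean is denoted by $\mu^g$. Means do not change when $g$ is rescaled, so we often normalize only at the end of a construction.

Let $\cD_p$ be the complete metric space of probability densities in $L^p$, and let $\cU_p\subset\cD_p$ consist of those with a unique mean. A property is \emph{generic} if it holds on a countable intersection of open dense subsets of $\cD_p$.

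For $f\in\cU_p$ with mean $\mu$, let $X,X_1,\ldots,X_n$ be i.i.d.\ with density $f$, and let $\mun$ be a measurable selection of minimizers of $F_n:=\frac1n\sum_jd(X_j,\cdot)^2$. The selection does not matter, as the minimizer is a.s.\ unique, cf.\ \cite[Theorem 2.1]{AM14}. Put
$$\Sigma^f:=\cov[\log_\mu X]\,,\qquad \fm_n^f:=\frac{n\,\EE[d(\mun,\mu)^2]}{\tr\Sigma^f}\,,\qquad H^f:=\int h_\mu(x)f(x)\,dx\,.$$
Here $\fm_n^f$ is the \emph{modulation}, and $\Sigma^f$ is positive definite because $X$ has a density.

\begin{Def}
A vector $w\in T_\mu M$ is a \emph{smeary direction} of $f\in\cU_p$ if $F^f(\exp_\mu sw)-F^f(\mu)=o(s^2)$ as $s\to0$. We call $f$
\begin{itemize}
\item[(i)] \emph{finite sample smeary} if $1<\sup_n\fm_n^f<\infty$,
\item[(ii)] \emph{smeary} if $\sup_n\fm_n^f=\infty$,
\item[(iii)] \emph{directionally smeary} if it has a nonzero smeary direction,
\item[(iv)] \emph{fully smeary} if $F^f(\exp_\mu u)-F^f(\mu)=o(|u|^2)$.
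\end{itemize}
\end{Def}

Notions (i) and (ii) are those of \cite{TEH21}. Notion (iii) expresses the degeneracy of the Hessian in their directional theorem without assuming that $F^f$ is twice differentiable.

\begin{Lem}\label{lem:cont}
\begin{itemize}
\item[(i)] If $0\le f_j\to f\ne0$ in $L^1$, then every cluster point of means of the $f_j$ is a mean of $f$. The set $\cU_p$ is a $G_\delta$ in $\cD_p$, and $\mu^f$, $\Sigma^f$ and each $\fm_n^f$ are continuous on it.
\item[(ii)] For $f\in\cU_p$ the integral $H^f$ converges absolutely, $H^f\ge0$, and
$$0\le F^f(\exp_\mu u)-F^f(\mu)\le\tfrac12H^f(u,u)+o(|u|^2)\,.$$
\item[(iii)] For each $i\le m$, the sum of the $i$ smallest eigenvalues of $H^f$ is upper semicontinuous on $\cU_p$.
\end{itemize}
\end{Lem}

\begin{proof}
(i) The first claim holds because $F^{f_j}\to F^f$ uniformly. Hence the densities whose mean set has diameter less than $1/j$ form an open set, and $\mu^f$ is continuous on $\cU_p$. The rest follows from dominated convergence and the $L^1$-convergence of the $n$-fold product densities.

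(ii) Let $s_j\downarrow0$ and let $w_j\to w$ be unit vectors. Since $\EE[\log_\mu X]=0$, Fatou's lemma and (\ref{eq:semi}) give
$$0\le\limsup_j\frac{F^f(\exp_\mu s_jw_j)-F^f(\mu)}{s_j^2}\le\frac12\int h_\mu(x)(w,w)f(x)\,dx\,.$$
So the nonnegative form $2C_0I-h_\mu$ has integrable trace against $f$, and all claims follow.

(iii) Let $f_j\to f$ in $\cU_p$ and $T_{\mu^{f_j}}M\ni w_j\to w$. Along subsequences converging almost everywhere, apply Fatou's lemma to $(2C_0I-h_{\mu^{f_j}})(w_j,w_j)f_j$. This gives $\limsup H^{f_j}(w_j,w_j)\le H^f(w,w)$. The sum in question is the minimum of $\sum_{l\le i}H^f(w_l,w_l)$ over orthonormal systems.\qed
\end{proof}

\begin{Lem}\label{lem:asym}
Let $f\in\cU_p$ have mean $\mu$, and write $\Sigma=\Sigma^f$.
\begin{itemize}
\item[(i)] If $F^f$ is $C^2$ near $\mu$ with positive definite Hessian $H$ at $\mu$, then
\begin{equation}\label{eq:clt}
\sqrt n\log_\mu\mun\stackrel{d}{\longrightarrow}\cN(0,4H^{-1}\Sigma H^{-1})\,,\qquad
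\fm_n^f\to\frac{4\tr(H^{-1}\Sigma H^{-1})}{\tr\Sigma}\,.
\end{equation}
\item[(ii)] If $f$ is directionally smeary, then $\sqrt n\,d(\mun,\mu)\to\infty$ in probability, and so $\fm_n^f\to\infty$.
\end{itemize}
\end{Lem}

\begin{proof}
Put $Z_n(y):=\sqrt n\,\{(F_n-F^f)(y)-(F_n-F^f)(\mu)\}$. By Hoeffding's inequality, $Z_n$ has sub-Gaussian increments with respect to a fixed multiple of $d$. A ball of radius $r$ is covered by $C(r/\epsilon)^m$ balls of radius $\epsilon\le r$. Dudley's entropy bound, e.g.\ \cite[Section 2.2]{VW96}, therefore gives
\begin{equation}\label{eq:chain}
\EE\Big[\sup_{d(y,\mu)\le r}|Z_n(y)|^4\Big]\le Cr^4\quad\text{for all }n\text{ and }r>0\,.
\end{equation}

(i) By compactness, $F^f-F^f(\mu)\ge c\,d(\cdot,\mu)^2$ on $M$. Thus $r<d(\mun,\mu)\le2r$ forces $|Z_n(\mun)|\ge c\sqrt n\,r^2$, and by (\ref{eq:chain}) this event has probability at most $C(\sqrt n\,r)^{-4}$. Summing over dyadic $r$ gives $\Prb\{\sqrt n\,d(\mun,\mu)>R\}\le CR^{-4}$. So $\mun$ is consistent and $n\,d(\mun,\mu)^2$ is uniformly integrable.

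The criterion $u\mapsto d(x,\exp_\mu u)^2$ is Lipschitz near $0$, uniformly in $x$, and for almost all $x$ it is differentiable at $0$ with gradient $-2\log_\mu x$. Its expectation has a nonsingular second order expansion. Together with consistency, these are the hypotheses of the central limit theorem for M-estimators in \cite[Theorem 5.23]{V98}, which yields the first limit. Uniform integrability yields the second.

(ii) Let $w$ be a unit smeary direction, let $L,R>0$, and put $y_\pm:=\exp_\mu(\pm Lw/\sqrt n)$. Then $n(F^f(y_\pm)-F^f(\mu))\to0$, while $\sqrt n\,(d(X,y_\pm)^2-d(X,\mu)^2)$ tends to $\mp2L\langle w,\log_\mu X\rangle$ in $L^2$. Hence
$$\min_\pm\,n\big(F_n(y_\pm)-F_n(\mu)\big)\stackrel{d}{\longrightarrow}-2L|G|\,,\qquad G\sim\cN(0,\langle\Sigma w,w\rangle)\,.$$
If $d(\mun,\mu)\le R/\sqrt n$, the left side is at least $-\sqrt n\sup_{d(y,\mu)\le R/\sqrt n}|Z_n(y)|$. Comparing both with $-\sqrt L$ and using (\ref{eq:chain}),
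$$\limsup_n\Prb\{\sqrt n\,d(\mun,\mu)\le R\}\le CR/\sqrt L+\Prb\{2L|G|\le\sqrt L\}\,.$$
Now let $L\to\infty$.\qed
\end{proof}

All constructions below start from the following dense class.

\begin{Def}
A nonnegative $f\in L^p$ is \emph{regular} if it has a unique mean $\mu$, vanishes on a neighbourhood of $\cut(\mu)$, and $H^f=\int h_\mu f$ is positive definite.
\end{Def}

In this case $F^f$ is smooth near $\mu$, with Hessian $H^f$ at $\mu$.

\cite{TEH21} place an atom at the mean. We use a bump instead. Fix $\rho>0$ such that $4\rho$ is below the injectivity radius, balls of radius at most $3\rho$ are convex, and $h_y(x)\ge I$ for $d(x,y)\le4\rho$. Let $b_z$ be the density of $\exp_zU$, where $U$ is uniform on the ball of radius $\rho$ in $T_zM$. The function $F^{b_z}$ is critical at $z$, strictly convex on $B(z,3\rho)$, and larger than $F^{b_z}(z)$ outside $B(z,2\rho)$. So $b_z$ is regular with mean $z$. In particular, if $z$ is one of the means of $f$, it is the only mean of $f+\kappa b_z$ for $\kappa>0$.

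To correct gradients, define for $\xi\in T_zM$
$$e_\xi(x):=\frac{m+2}{2\rho^2}\,\big(\rho|\xi|+\langle\xi,\log_zx\rangle\big)\,b_z(x)\ge0\,.$$
The map $\xi\mapsto e_\xi$ is continuous from $TM$ to $L^p$. Since $\cov[U]=\rho^2I/(m+2)$,
\begin{equation}\label{eq:tilt}
\nabla F^{e_\xi}(z)=-\xi\,,\qquad \|e_\xi\|_\infty+\|F^{e_\xi}\|_{C^2(B(z,3\rho))}\le C|\xi|\,.
\end{equation}

\begin{Lem}\label{lem:regular}
\begin{itemize}
\item[(i)] If $f$ is regular with mean $\mu$, there is a continuous map $z\mapsto f_z$ from a neighbourhood of $\mu$ into $L^p$ such that $f_\mu=f$ and $f_z$ is regular with mean $z$.
\item[(ii)] Regular densities with mean in $M^\circ$ are dense in $\cD_p$.
\end{itemize}
\end{Lem}

\begin{proof}
(i) Put $f_z:=f+e_{\nabla F^f(z)}$. By (\ref{eq:tilt}), $z$ is critical for $F^{f_z}$. As $z\to\mu$, we have $F^{f_z}\to F^f$ uniformly on $M$ and in $C^2$ near $\mu$. So for $z$ near $\mu$ all means of $f_z$ lie in a fixed convex ball on which the Hessian of $F^{f_z}$ is positive definite, and $z$ is the only one. For such $z$ the compact support of $f$ also avoids $\cut(z)$.

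(ii) Let $\mu$ be a mean of $f\in\cD_p$. We contract $f$ towards $\mu$ along geodesics; for the related use of extendable geodesics in variance inequalities, cf.\ \cite{ALP20}. For $\frac12\le t<1$ and $x\notin\cut(\mu)$ put $x_t:=\exp_\mu(t\log_\mu x)$, and let $P_tf$ be the density of the image of $f\,dx$ under $x\mapsto x_t$. It vanishes near $\cut(\mu)$. The triangle inequality gives $d(y,x)^2\le d(y,x_t)^2/t+(1-t)d(\mu,x)^2$, that is,
$$d(y,x_t)^2-d(\mu,x_t)^2\ge t\,\big(d(y,x)^2-d(\mu,x)^2\big)\,.$$
Hence $\mu$ is a mean of $P_tf$, and $(1-\kappa)P_tf+\kappa b_\mu$ is regular for $0<\kappa<1$.

With $J$ the Jacobian of $\exp_\mu$ and $u=\log_\mu x$,
$$P_tf(x_t)=t^{-m}\frac{J(u)}{J(tu)}\,f(x)\,.$$
Bishop's volume comparison bounds the factor in front of $f(x)$ by a constant $C$. Thus $\|P_tf\|_p^p=\int(P_tf)(x_t)^{p-1}f(x)\,dx\le C^{p-1}\|f\|_p^p$, so the linear operators $P_t$ are uniformly bounded on $L^p$. As $t\uparrow1$ they converge to the identity on the dense subspace of continuous functions with compact support in $M\setminus\cut(\mu)$. Therefore $P_tf\to f$ in $L^p$, and regular densities are dense. By (i), their means can be moved into $M^\circ$.\qed
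\end{proof}

In particular, $\cU_p$ is a dense $G_\delta$. So a property is generic as soon as it holds on a countable intersection of relatively open dense subsets of $\cU_p$.

\section{The Hessian near the Cut Locus}

In this section $m\ge2$. Let $v\in T_yM$ be a unit vector. In a parallel frame of $v^\perp$ along $t\mapsto\exp_ytv$, let $A(t)$ and $B(t)$ be the matrix solutions of the Jacobi equation with $A(0)=B'(0)=I$ and $A'(0)=B(0)=0$. For $x=\exp_ytv$ with $0<t<\tau(v)$,
\begin{equation}\label{eq:polar}
dx=\det B(t)\,dt\,dv\,,\qquad h_y(x)=2vv^T+2tS(t)\,,\qquad S:=B^{-1}A\,,
\end{equation}
where $S$ acts on $v^\perp$. We call $\delta:=\tau(v)-t$ the \emph{depth} of $x$ with respect to $y$.

\begin{Lem}\label{lem:jacobi}
With constants depending only on $M$,
$$|h_y(x)|\le C/\delta\,,\qquad \det B(t)\le C\delta^{k(v)}\,,$$
and $\tr h_y(x)\le C-c/\delta$ if $k(v)\ge1$. Moreover, for each unit vector $v_0$ there is $c>0$ such that $\det B(t)\ge c\,\delta^{k(v_0)}$ for all $v$ near $v_0$ and all small $\delta$.
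\end{Lem}

\begin{proof}
The matrices $A,B$ and their derivatives are uniformly bounded. As $B(\tau(v))$ has a kernel of dimension $k(v)$, at least $k(v)$ singular values of $B(t)$ are at most $C\delta$. This gives the upper bound on the determinant.

Let $t_0$ be half the injectivity radius. The claims on $h_y$ are trivial for $t\le t_0$, so let $t\ge t_0$. The matrix $W:=B'B^{-1}$ is the Hessian of $d(y,\cdot)$ at $x$, normal to the geodesic, and Hessian comparison gives $W\le CI$. For $z:=\exp_y((t+\delta/2)v)$ the function $d(y,\cdot)+d(z,\cdot)$ is smooth near $x$ and minimal at $x$. Hessian comparison for $d(z,\cdot)$ then gives $W\ge-(C/\delta)I$.

The Wronskian identity $A^TB'-A'^TB=I$ and the symmetry of $W$ yield
$$B^{-1}=A^TW-A'^T\,,\qquad S'=-B^{-1}(B^{-1})^T\,.$$
The first formula gives $|B^{-1}|\le C/\delta$, and hence the bound on $|h_y(x)|$. If $k(v)\ge1$, then also $|B^{-1}|\ge c/\delta$, so $\tr S'\le-c/\delta^2$. Integrating from $t_0$ to $t$ bounds the trace.

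Finally, for $(v,t)$ near $(v_0,\tau(v_0))$, the $m-1-k(v_0)$ largest singular values of $B(t)$ are bounded below by continuity. The remaining ones are at least $c\delta$, since $|B^{-1}|\le C/\delta$.\qed
\end{proof}

Suppose that $k(y)=k\ge1$. By the lemma, the points of depth less than $\delta$ have volume at most $C\delta^{k+1}$. Hence, for all $\lambda>0$ and all measurable $E\subset M$,
\begin{equation}\label{eq:weak}
\vol\{|h_y|>\lambda\}\le C\lambda^{-k-1}\,,\qquad \int_E|h_y(x)|\,dx\le C\vol(E)^{k/(k+1)}\,.
\end{equation}
The second bound follows by integrating $\min\{\vol(E),C\lambda^{-k-1}\}$ over $\lambda$.

\begin{Lem}\label{lem:C2}
Suppose that $k(y)=k\ge1$ on an open set $\Omega$ and that $p>1+1/k$. Then for every $g\in L^p$ the function $F^g$ is $C^2$ on $\Omega$, and there
$$\nabla^2F^g(y)=\int h_y(x)g(x)\,dx\,,\qquad|\nabla^2F^g(y)|\le C\|g\|_p\,.$$
\end{Lem}

\begin{proof}
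Work in a small chart within $\Omega$, and let $\partial_i$ denote derivatives in $y$. Off the cut locus, $\partial_i\partial_jd(x,y)^2$ differs from a component of $h_y(x)$ by a bounded term. The dual exponent $q=p/(p-1)$ is less than $k+1$. By (\ref{eq:weak}), these functions of $x$ are bounded in $L^{q'}$ for some $q'>q$, uniformly in $y$. They converge almost everywhere when $y$ converges, so by Vitali's theorem they depend continuously on $y$ in $L^q$. Thus $y\mapsto\int\partial_i\partial_jd(x,y)^2g(x)\,dx$ is continuous. It suffices to show that it is the distributional derivative $\partial_i\partial_jF^g$; the bound is then H\"older's inequality.

The points conjugate to a fixed $x$ along a minimizing geodesic form a set of Hausdorff dimension at most $m-2$, cf.\ \cite{IT98,AG11}. Since $k\ge1$ on $\Omega$, this set contains $\cut(x)\cap\Omega$. So almost every line parallel to a coordinate axis misses $\cut(x)$ within the chart. For a test function $\varphi$, integration by parts along these lines gives
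$$\int\partial_jd(x,y)^2\,\partial_i\varphi(y)\,dy=-\int\partial_i\partial_jd(x,y)^2\,\varphi(y)\,dy$$
whenever the right side converges absolutely. The $L^q$ bound makes its integrand integrable against $|g(x)|\,dx\,dy$. We may therefore integrate the identity against $g(x)\,dx$ and apply Fubini's theorem.\qed
\end{proof}

Up to the critical exponent, in contrast, small perturbations can change the Hessian by a definite amount.

\begin{Def}\label{def:avail}
A symmetric form $N$ on $T_\mu M$ is \emph{available} if there are a neighbourhood $\Omega$ of $\mu$ and bounded functions $g_j\ge0$, each vanishing near $\cut(\mu)$, such that $F^{g_j}\in C^2(\Omega)$ and
$$\|g_j\|_p\to0\,,\qquad\nabla^2F^{g_j}(\mu)\to-N\,,\qquad\Lambda:=\sup_j\sup_\Omega|\nabla^2F^{g_j}|<\infty\,.$$
\end{Def}

The available forms make up a convex cone. They are positive semidefinite, because $h_\mu\le2C_0I$. Let $L_\delta$ be the layer of points whose depth with respect to $\mu$ lies in $(\delta,2\delta)$.

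\begin{Lem}\label{lem:avail}
Let $\mu\in M^\circ$, $k:=k(\mu)\ge1$ and $p\le p_*(\mu)$. Let $\psi\ge0$ be bounded and measurable on the unit sphere of $T_\mu M$. Define $\gamma_\delta(\exp_\mu tv):=\delta^{-k}\psi(v)$ on $L_\delta$, and $\gamma_\delta:=0$ elsewhere. Then $-\int h_\mu\gamma_\delta$ is bounded as $\delta\to0$, and each of its cluster points is available. For $\psi=1$ these cluster points are nonzero.
\end{Lem}

\begin{proof}
Write $p_*=1+1/k$, and let $\Omega$ be a neighbourhood of $\mu$ on which $k(y)=k$. Since $\vol(L_\delta)\le C\delta^{k+1}$, we have $\|\gamma_\delta\|_{p_*}\le C$. As $\gamma_\delta$ is bounded, Lemma~\ref{lem:C2} applies to it with any exponent above $p_*$. With (\ref{eq:weak}) it gives
$$|\nabla^2F^{\gamma_\delta}(y)|\le C\delta^{-k}\vol(L_\delta)^{k/(k+1)}\le C\quad\text{for all }y\in\Omega\,.$$
Let $N$ be the limit of $-\int h_\mu\gamma_{\delta_i}$ along some $\delta_i\to0$. After passing to a subsequence, the layers $L_{\delta_i}$ are disjoint. The averages $g_j:=\frac1j\sum_{i\le j}\gamma_{\delta_i}$ then satisfy
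$$\|g_j\|_p\le C\|g_j\|_{p_*}\le Cj^{1/p_*-1}\to0\,,$$
and they inherit the other requirements of Definition~\ref{def:avail}.

For small $\delta$, Lemma~\ref{lem:jacobi} gives $\tr h_\mu\le-c/\delta$ on $L_\delta$. Its last claim, applied to a vector with $k(v_0)=k$, gives $\vol(L_\delta)\ge c\delta^{k+1}$. So $\tr N>0$ if $\psi=1$.\qed
\end{proof}

\section{Generic Smeariness}

\begin{Lem}\label{lem:nonunique}
Let $f\in\cD_p$ be regular with mean $\mu\in M^\circ$, and let $p\le p_*(\mu)$. Then $f$ is a limit in $\cD_p$ of densities with more than one mean.
\end{Lem}

\begin{proof}
For an orthonormal basis $w_1,\ldots,w_m$ of $T_\mu M$ and $s>0$ put
$$\Delta_s\varphi:=s^{-2}\sum_{i=1}^m\big(\varphi(\exp_\mu sw_i)+\varphi(\exp_\mu(-sw_i))-2\varphi(\mu)\big)\,.$$
By (\ref{eq:semi}), $\Delta_sF^g\le2mC_0\|g\|_1$ for all $g\ge0$. We claim that there are functions $g\ge0$ of arbitrarily small $L^p$ norm with
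\begin{equation}\label{eq:concave}
\Delta_sF^g<-4mC_0\quad\text{for some }s>0\,.
\end{equation}
If $k(\mu)\ge1$, Lemma~\ref{lem:avail} and scaling provide an available form with trace larger than $4mC_0$. Take $g=g_j$ with $j$ large, and then $s$ small.

If $k(\mu)=0$, choose $v_0$ with $k(v_0)=0$, and $\theta>0$ such that $\exp_\mu$ is a diffeomorphism on the ball of radius $2\theta$ about $\tau(v_0)v_0$. Let $V$ be the set of unit vectors $v$ for which $u:=\tau(v)v$ lies within distance $\theta$ of the centre. For $v\in V$ the cut point $x_0:=\exp_\mu u$ is not conjugate. So $x_0=\exp_\mu u'$ for a second vector $u'$ with $|u'|=|u|$, and necessarily $|u-u'|\ge\theta$. For each $i$, apply (\ref{eq:semi}) with $u$ at one of $\pm sw_i$ and with $u'$ at the other, choosing the better order. This gives
$$s^2\Delta_sd(x_0,\cdot)^2\le-2s\sum_i|\langle u-u',w_i\rangle|+2mC_0s^2\le-2\theta s+2mC_0s^2\,.$$
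The left side is Lipschitz in $x_0$ with constant $8m\diam M$. Hence for a small fixed $\eta>0$ and all small $s$ we have $\Delta_sd(x,\cdot)^2\le-\theta/s$ for $x$ in
$$E_s:=\{\exp_\mu tv:\ v\in V,\ \tau(v)-\eta s<t<\tau(v)\}\,.$$
Since $cs\le\vol(E_s)\le Cs$, a multiple $g$ of the indicator of $E_s$, with a factor independent of $s$, satisfies (\ref{eq:concave}), and $\|g\|_p\le Cs^{1/p}$. This proves the claim.

Now use normal coordinates at $\mu$, and let $f_z$ be as in Lemma~\ref{lem:regular}. Choose $r>0$ so small that on $\overline B:=\{|z|\le r\}$ the function $f_z$ is as close to $f$ as we wish and $\|f_z\|_1\le2$. Take $g$ satisfying (\ref{eq:concave}). If $\|g\|_p$ is small enough, then by compactness and Lemma~\ref{lem:cont}(i) every mean of $f_z+g$ lies within coordinate distance $r$ of $z$, for all $z\in\overline B$.

Suppose that each $f_z+g$ has a unique mean $\Phi(z)$. Then $z\mapsto z-\Phi(z)$ maps $\overline B$ continuously into itself. At a Brouwer fixed point, $\Phi(z)=0$, so $\mu$ is a mean of $f_z+g$. This is impossible, because $\Delta_sF^{f_z+g}<0$. Hence some $f_z+g$ has several means, and we normalize it.\qed
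\end{proof}

\begin{Th}\label{th:main}
Let $M$ be a closed connected Riemannian manifold of dimension $m\ge1$, and let $1\le p<\infty$. Fix measurable estimators $T_n:M^n\to M$ and positive numbers $a_n\to0$. A generic $f\in\cD_p$ has a unique mean $\mu$ and the following properties.
\begin{itemize}
\item[(i)] If $p\le p_*(\mu)$, then $f$ is smeary, and
$$\limsup_{n\to\infty}\,\Prb_f\{d(T_n(X_1,\ldots,X_n),\mu)>a_n\}\ge\tfrac12\,.$$
\item[(ii)] If $p>p_*(\mu)$, then $f$ is not smeary. In fact $F^f$ is $C^2$ near $\mu$, its Hessian at $\mu$ is $H^f>0$, and (\ref{eq:clt}) holds.
\end{itemize}
\end{Th}

\begin{proof}
Split $M^\circ$ into the open sets $O:=\{y\in M^\circ:p\le p_*(y)\}$ and $O':=M^\circ\setminus O$.

(i) For $j\ge1$ let $\cG_j$ be the set of $f\in\cU_p$ such that $\mu^f\in O'$ or
$$\Prb_f\{d(T_n,\mu^f)>a_n\}>\tfrac12-\tfrac1j\quad\text{for some }n\ge j\,.$$
By Lemma~\ref{lem:cont}(i) and Fatou's lemma this probability is lower semicontinuous in $f$. So $\cG_j$ is open in $\cU_p$.

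To see that it is dense, take a nonempty open subset of $\cD_p$. It contains a regular density with mean in $M^\circ$. If this mean is in $O'$, we are done. Otherwise, by Lemma~\ref{lem:nonunique}, the open set contains a density $f_0$ with two means $z_1\ne z_2$. Choose $n\ge j$ with $2a_n<d(z_1,z_2)$. The two events $\{d(T_n,z_i)>a_n\}$ cover $M^n$, so one of them, say the first, has probability at least $\frac12$ under $f_0$. The density $(1-\kappa)f_0+\kappa b_{z_1}$ has the unique mean $z_1$, and it gives this event probability at least $(1-\kappa)^n/2$. For small $\kappa>0$ it lies in $\cG_j$ and in the given open set.

Every $f\in\bigcap_j\cG_j$ with $p\le p_*(\mu^f)$ satisfies the asserted lower bound. Intersect also with the corresponding sets for the estimators $\mun$ and the numbers $n^{-1/4}$. Then $n\,\EE[d(\mun,\mu)^2]\ge\sqrt n/3$ for infinitely many $n$, so $f$ is smeary.

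(ii) Let $f_0\in\cD_p$ be regular with mean in $O'$. Choose a small convex ball in $O'$ about this mean on which $\nabla^2F^{f_0}\ge cI$. Let $f$ be close to $f_0$ in $\cD_p$. By Lemma~\ref{lem:C2}, $F^f$ is $C^2$ on the ball, with positive definite Hessian $\int h_yf$. By Lemma~\ref{lem:cont}(i), all means of $f$ lie in the ball. So the mean is unique, and Lemma~\ref{lem:asym}(i) applies.

Let $\cW$ be the union, over all such $f_0$, of these open neighbourhoods. By Lemma~\ref{lem:regular}(ii), the set $\cW\cup\{f\in\cU_p:\mu^f\in O\}$ is open and dense in $\cU_p$. Those of its members with $p>p_*(\mu^f)$ lie in $\cW$.\qed
\end{proof}

\begin{Cor}\label{cor:main}
\begin{itemize}
\item[(i)] Suppose that $p\le p_*$ on all of $M$. This holds whenever $p(m-1)\le m$, and for every finite $p$ if $M$ is not simply connected. Then smeariness is generic in $\cD_p$, and the finite sample smeary densities are meagre. Nevertheless, for each $K>1$ those with $K<\sup_n\fm_n^f<\infty$ are dense.
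\item[(ii)] Suppose that $p>p_*$ on all of $M$. Then the densities that are smeary or have several means are nowhere dense in $\cD_p$. If in addition $M$ has positive sectional curvature, an open dense subset of $\cD_p$ consists of finite sample smeary densities.
\end{itemize}
\end{Cor}

\begin{proof}
(i) The first sufficient condition follows from $k\le m-1$. For the second, take a shortest noncontractible loop at $y$. Both of its halves are minimizing, since otherwise there would be a shorter such loop. So its midpoint is a cut point. The loop lifts to a minimizing geodesic in the universal cover, so the midpoint is not conjugate along it, and $k(y)=0$.

Genericity is Theorem~\ref{th:main}(i). Consequently the open subset $\{\sup_n\fm_n^f>K\}$ of $\cU_p$ is dense. The regular densities in it are dense as well, and they have bounded modulation by Lemma~\ref{lem:asym}(i).

(ii) Here $O$ is empty, so $\cW$ is open and dense in $\cD_p$. Note that $m\ge2$, since $p_*$ is finite. Under positive curvature, Hessian comparison gives $h_y(x)\le2I$, and $\tr h_y(x)<2m$ for $x\ne y$. For $f\in\cW$ we thus have $0<H^f\le2I$ and $H^f\ne2I$. As $\Sigma^f>0$, the limit of the modulation in (\ref{eq:clt}) exceeds one.\qed
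\end{proof}

So the converse in Question 1(a) holds in $\cD_p$ under the hypothesis of (i), and it fails under those of (ii) with positive curvature.

\section{Directional Smeariness}

Theorem~\ref{th:main} makes the modulation large along a subsequence. When the critical exponent is finite, more is true. The main step is to subtract an available form from the Hessian while keeping the mean a unique global minimizer.

\begin{Lem}\label{lem:lower}
Let $f\in\cD_p$ be regular with mean $\mu$. Let $N$ be a limit of available forms on $T_\mu M$ with $H^f-N\ge0$. Then there are regular densities $f_j\to f$ in $\cD_p$, all with mean $\mu$, such that $H^{f_j}\to H^f-N$.
\end{Lem}

\begin{proof}
The form $H^f-sN$ is positive definite for $0\le s<1$. By a diagonal argument we may thus assume that $N$ is available and that $H^f-N\ge2\lambda I$ for some $\lambda>0$. Take $g_j$, $\Omega$ and $\Lambda$ from Definition~\ref{def:avail}, and fix an integer $r>2\Lambda/\lambda$. We subtract $N$ in $r$ steps.

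Suppose that $f'$ is regular with mean $\mu$ and $H^{f'}>\lambda I$. Put
$$f'_j:=f'+g_j/r+e_{\xi_j}\,,\qquad\xi_j:=\nabla F^{g_j}(\mu)/r\to0\,.$$
Then $f'_j\to f'$ in $L^p$, each $f'_j$ vanishes near $\cut(\mu)$, and $\mu$ is critical for $F^{f'_j}$. Choose a convex ball about $\mu$, inside $\Omega\cap B(\mu,\rho)$ and independent of $j$, on which $\nabla^2F^{f'}\ge\lambda I$. On this ball, by (\ref{eq:tilt}),
$$\nabla^2F^{f'_j}\ge(\lambda-\Lambda/r-C|\xi_j|)I>0$$
for large $j$. For large $j$ the ball also contains all means of $f'_j$, by Lemma~\ref{lem:cont}(i). So $f'_j$ is regular with mean $\mu$, and $H^{f'_j}\to H^{f'}-N/r$.

Start at $f$ and apply this step $r$ times. Each time, take $j$ so large that the change in $L^p$ and the error in the Hessian are below $\epsilon/r$, where $0<\epsilon<\lambda$. After $i\le r$ steps the Hessian is within $\epsilon$ of $H^f-iN/r\ge2\lambda I$, so the step can be repeated. The result is within $\epsilon$ of $f$, and its Hessian is within $\epsilon$ of $H^f-N$. Normalize it and let $\epsilon\to0$.\qed
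\end{proof}

\begin{Th}\label{th:dir}
Let $M$ be a closed connected Riemannian manifold and $1\le p<\infty$. A generic $f\in\cD_p$ has the following property. If its mean $\mu$ satisfies $p\le p_*(\mu)<\infty$, then $f$ is directionally smeary, $\sqrt n\,d(\mun,\mu)\to\infty$ in probability, and $\lim_n\fm_n^f=\infty$.
\end{Th}

\begin{proof}
Both $O:=\{y\in M^\circ:p\le p_*(y)<\infty\}$ and $M^\circ\setminus O$ are open. By Lemma~\ref{lem:cont}, the sets
$$\{f\in\cU_p:\ \mu^f\in M^\circ\setminus O\ \text{ or }\ \lambda_{\min}(H^f)<1/j\}\,,\qquad j\ge1\,,$$
are open in $\cU_p$. Let $f$ be regular with mean in $O$. Lemma~\ref{lem:avail} provides a nonzero available form $N\ge0$, which we scale so that $H^f-N$ is positive semidefinite and singular. By Lemma~\ref{lem:lower}, $f$ lies in the closure of each of the sets. So they are dense, by Lemma~\ref{lem:regular}(ii).

On their intersection, $p\le p_*(\mu^f)<\infty$ implies that $H^f$ is singular. By Lemma~\ref{lem:cont}(ii) its kernel consists of smeary directions, and Lemma~\ref{lem:asym}(ii) gives the rest.\qed
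\end{proof}

\section{Shapes, Spheres and Tori}

The simulations of \cite{TEH21} take place in one of Kendall's spaces $\Sigma_2^\ell$ of planar shapes with $\ell\ge3$ landmarks. This is the complex projective space of real dimension $m=2\ell-4$ and holomorphic sectional curvature $4$, cf.\ \cite{KBCL99}. It has $k=1$, and the round sphere $\Sph^m$ has $k=m-1$. For $m\ge2$ both are positively curved, so Corollary~\ref{cor:main}(ii) describes them above the critical exponent.

We now count the smeary directions up to that exponent. The outcome shows that in Theorem~\ref{th:dir} directional smeariness cannot be improved to full smeariness, and that $p_*<\infty$ cannot be dropped. Table~\ref{tab} gives a summary.

\begin{Th}\label{th:ex}
\begin{itemize}
\item[(i)] On $\Sigma_2^\ell$, $\ell\ge3$, for $1\le p\le2$, a generic $f\in\cD_p$ is fully smeary.
\item[(ii)] On $\Sph^m$, $m\ge2$, for $1\le p\le m/(m-1)$, a generic $f\in\cD_p$ satisfies
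\begin{equation}\label{eq:taylor}
F^f(\exp_\mu u)=F^f(\mu)+\tfrac12H^f(u,u)+o(|u|^2)
\end{equation}
with $H^f$ of rank exactly $m-2$. So its smeary directions form a plane.
\item[(iii)] Suppose that $k(v)=0$ for every unit tangent vector of $M$, as on flat tori and round real projective spaces. For $1\le p<\infty$, a generic $f\in\cD_p$ is not directionally smeary, and
$$\liminf_n\fm_n^f<\infty=\limsup_n\fm_n^f\,.$$
On flat tori, generically $\liminf_n\fm_n^f\le1$.
\end{itemize}
\end{Th}

\begin{proof}
For bounded $\psi\ge0$ put $Q_\psi:=\int\psi(v)vv^Tdv$. Concentrating $\psi$ near eigenvectors shows that these matrices are dense in the positive semidefinite cone.

(i) Here $\tau=\pi/2$. With $\mathcal J$ the complex structure and $v':=\mathcal Jv$, (\ref{eq:polar}) reads $\det B(t)=\frac12\sin(2t)\sin^{m-2}t$ and
$$h_\mu=2vv^T+4t\cot(2t)\,v'v'^T+2t\cot t\,(I-vv^T-v'v'^T)\,.$$
Thus $h_\mu\det B(t)\to-\pi v'v'^T$ as $t\to\pi/2$. By Lemma~\ref{lem:avail}, $\pi\mathcal JQ_\psi\mathcal J^T$ is available. So for regular $f$ we may take $N=H^f$ in Lemma~\ref{lem:lower}. Hence the sets $\{f\in\cU_p:\tr H^f<1/j\}$ are dense, and they are open by Lemma~\ref{lem:cont}(iii). Generically $H^f=0$, and Lemma~\ref{lem:cont}(ii) gives full smeariness.

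(ii) Here $\tau=\pi$, $\det B(t)=\sin^{m-1}t$ and $h_\mu=2I-2(1-t\cot t)(I-vv^T)$. For every $f\in\cU_p$ this gives
\begin{equation}\label{eq:Q}
H^f=2I-(\tr Q^f)I+Q^f\,,\qquad Q^f:=2\int(1-t\cot t)\,vv^Tf(x)\,dx\ge0\,,
\end{equation}
where $x=\exp_\mu tv$. From $H^f\ge0$ we get $\tr Q^f\le2m/(m-1)$. In particular $f/\delta$ is integrable, where $\delta=\pi-t$ is the depth.

\emph{The expansion.} We have
$$\big|d(x,\exp_\mu u)^2-d(x,\mu)^2+2\langle\log_\mu x,u\rangle\big|\le C|u|^2/\delta\,.$$
For $|u|\le\delta/2$ this follows from Lemma~\ref{lem:jacobi}, since $x$ has depth at least $\delta/2$ with respect to each point of the segment from $\mu$ to $\exp_\mu u$. For larger $|u|$ it follows from the Lipschitz bound $C|u|$. Dominated convergence now gives (\ref{eq:taylor}) for all $f\in\cU_p$.

\emph{The rank is at most $m-2$.} As $\delta\to0$ we have $h_\mu\det B(t)=-2\pi\delta^{m-2}(I-vv^T+o(1))$. By Lemma~\ref{lem:avail}, $(\tr Q_\psi)I-Q_\psi$ is available. Hence $(\tr Q)I-Q$ is a limit of available forms for every $Q\ge0$.

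Write $\lambda_1(f)\le\cdots\le\lambda_m(f)$ for the eigenvalues of $H^f$, and $\sigma(f):=\lambda_1(f)+\lambda_2(f)$. Let $f$ be regular, and choose $\eta>0$ with $(m-2)\eta\le\lambda_1$. In an eigenbasis of $H^f$ take
$$Q:=\diag(\lambda_2-\lambda_1,0,\eta,\ldots,\eta)+\frac{\lambda_1-(m-2)\eta}{m-1}\,I\ge0\,.$$
Then $N:=(\tr Q)I-Q=\diag(\lambda_1,\lambda_2,\lambda_2-\eta,\ldots,\lambda_2-\eta)$. So $H^f-N$ has two zero eigenvalues, and all others are at least $\eta$. Lemma~\ref{lem:lower} yields $f_j\to f$ with $\sigma(f_j)\to0$ and, if $m\ge3$, with $\liminf\lambda_3(f_j)\ge\eta$. Since $\sigma$ is upper semicontinuous, it vanishes generically.

\emph{The rank is at least $m-2$.} Let $m\ge3$. We have just seen that the $f\in\cU_p$ with $\lambda_3(f)>\sigma(f)$ are dense. It suffices to show that $\lambda_3>0$ on a neighbourhood of each of them in $\cU_p$.

Let $f_j\to f$ in $\cU_p$. After passing to a subsequence, the convergence holds almost everywhere and the bounded sequence $Q^{f_j}$ converges. By Fatou's lemma its limit is $Q^f+D$ with $D\ge0$. By (\ref{eq:Q}),
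$$0\le\lim_jH^{f_j}=H^f-(\tr D)I+D\,.$$
Take the trace over the plane spanned by two lowest eigenvectors of $H^f$. This gives $0\le\sigma(f)-2\tr D+\tr D$, that is, $\tr D\le\sigma(f)$. Therefore $\lim_jH^{f_j}\ge H^f-\sigma(f)I$, and $\lim_j\lambda_3(f_j)\ge\lambda_3(f)-\sigma(f)>0$.

(iii) Here $p_*=\infty$, so generically $\limsup_n\fm_n^f=\infty$ by Theorem~\ref{th:main}. The matrix $B(t)$ is invertible for $0<t\le\tau(v)$. By (\ref{eq:polar}) and compactness, $h_y(x)$ is uniformly bounded; for $m=1$ it equals $2$. So $H^f$ is continuous on $\cU_p$, by dominated convergence. On the open set $\{H^f>0\}$ the function
$$\phi(f):=4\tr\big((H^f)^{-1}\Sigma^f(H^f)^{-1}\big)/\tr\Sigma^f$$
is continuous. Hence the sets
$$\{f\in\cU_p:\ H^f>0\ \text{ and }\ \fm_n^f<\phi(f)+1/j\ \text{ for some }n\ge j\}$$
are open in $\cU_p$. By Lemma~\ref{lem:asym}(i) they contain all regular densities, so they are dense. On their intersection $\liminf_n\fm_n^f\le\phi(f)$, which excludes directional smeariness by Lemma~\ref{lem:asym}(ii). On a flat torus $h_y=2I$ and $\phi=1$.\qed
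\end{proof}

\begin{table}[ht]
\centering
\caption{\it Behaviour of a generic density in $L^p$, $1\le p<\infty$. For $p\le p_*$ it is smeary in all three rows.}
\label{tab}
\begin{tabular}{l||c|c|c|c}
\hline
 & & \multicolumn{2}{c|}{$p\le p_*$} & $p>p_*$\\
Space & $p_*$ & Smeary directions & Modulation & \\
\hline\hline
Planar shapes $\Sigma_2^\ell$ & $2$ & all & tends to $\infty$ & FSS\\
\hline
Spheres $\Sph^m$, $m\ge2$ & $m/(m-1)$ & a plane & tends to $\infty$ & FSS\\
\hline
Flat tori, $\mathbb{R}P^m$ & $\infty$ & only zero & oscillates & ---\\
\hline
\end{tabular}
\end{table}

\end{document}
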